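# Exact Functional ANOVA on Every Categorical Support: A Closed Form, a Polynomial-Time Algorithm and Distribution-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional ANOVA splits a model into main effects and interactions that are hierarchically orthogonal. For categorical inputs, Ferrere et al. (2026a) represent the components in an inverse likelihood family, through a linear system as large as the grid of all configurations. When some configurations are missing, this family is redundant, and we show that it can lose hierarchical orthogonality. For any distribution of $d$ features supported on $r$ points, we construct a hierarchically orthogonal basis of exactly $r$ functions, which agrees with theirs on the full grid. The resulting components are explicit ratios of sums of determinants. They have the least possible interaction order, at most $\log_2 r$, and are computed exactly in $O(dr^3)$ operations. They are also bounded in terms of the model by a constant that does not depend on the probabilities. We find this constant exactly for two features, and determine its growth for binary features and for a fixed number of features. Finally, we show that the decomposition of least energy takes quasi-polynomial time to compute, even approximately, under the exponential time hypothesis.

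## 1. Introduction

An additive explanation of a model should assign to each group of features only what smaller groups cannot express. Functional ANOVA makes this requirement precise. It goes back to Hoeffding (1948) for independent inputs and to Stone (1994) and Hooker (2007) for dependent ones. Chastaing et al. (2012) and Il Idrissi et al. (2025) proved existence and uniqueness under conditions that limit the dependence.

Computing the components is a separate problem. Lengerich et al. (2020) purify a model given as a sum of tables, by moving mass from large groups of features to smaller ones. Bénard (2025) estimates the decomposition of tree ensembles. For a black box with categorical inputs, Ferrere et al. (2026a) introduced an explicit family of contrasts divided by marginal probabilities. Their main theorem expands any function in this family, and their greedy algorithm has worst-case cost $O(|E|r^2)$, where the grid $E$ is exponentially large in $d$. The same mechanism has been developed on the Boolean cube (Ferrere et al., 2025), where sparse supports are handled by a penalized regression heuristic. It has since been extended to densities bounded above and below on a box (Ferrere et al., 2026b).

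Sparse supports are the usual case for tabular data, and there these results are incomplete. We show in Section 2 that on some supports no basis extracted from the inverse likelihood family is hierarchically orthogonal. The size of the components is also left uncontrolled when some configurations are very rare.

**Our contributions.** Theorem 3.4 strengthens the main theorem of Ferrere et al. (2026a). On every support, it replaces the spanning family by a hierarchically orthogonal basis, the linear system by a formula, and the exponential cost by a polynomial one. It also gives a bound on the components that is free of the probabilities. Theorem 3.7 provides lower bounds for this kind of estimate. For instance, with $d$ binary inputs, the worst-case main effect of a model with values in $[-1,1]$ has size $d!\,e^{\Theta(d)}$. Theorem 4.1 shows that choosing the decomposition by least energy rules out polynomial time.

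We rely on two classical tools. Standard monomials of a finite point set, and their computation by elimination, are due to Möller & Buchberger (1982), and Pistone & Wynn (1996) used them to find identifiable models for factorial designs. Writing a weighted least squares solution as an average of basic solutions goes back to Jacobi (1841). The resulting weight-free bounds are known for a single projection (Stewart, 1989; Ben-Tal & Teboulle, 1990). Our step is to use the margins of the *dual* basis of the standard monomials as numerators in the inverse likelihood mechanism.

## 2. Background

**Notations.** Let $E=\prod_{i=1}^d\{0,\dots,N_i-1\}$. The input $\mathbf X$ has probability mass function $p$, with support $\mathcal X\subseteq E$ of size $r$. For $A\subseteq[d]$, we write $E_A$ and $\mathcal X_A$ for the projections on $A$, and $p_A$ for the marginal. The space $L^2=\mathbb R^{\mathcal X}$ has inner product $\langle f,g\rangle=\mathbb E[f(\mathbf X)g(\mathbf X)]$ and norm $\|\cdot\|$. The maximum of $|f|$ on $\mathcal X$ is $\|f\|_\infty$. The subspace of functions of $x_A$ is $L^2_A\cong\mathbb R^{\mathcal X_A}$.

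A *table* is a real array $\lambda$ on a finite set, acting on functions by $\lambda[g]=\sum_x\lambda(x)g(x)$. Its *$A$-margin* is obtained by summing out the coordinates outside $A$.

**Generalized Functional ANOVA (Hooker, 2007).** Let
$$H_A=\{g\in L^2_A:\ g\perp L^2_B\text{ for all }B\subsetneq A\}.$$
An *ANOVA decomposition* of $f$ is an identity $f=\sum_{A\subseteq[d]}f_A$ with $f_A\in H_A$ for all $A$. The latter condition is called hierarchical orthogonality. The associated Shapley values are $\mathrm{shap}_i=\sum_{A\ni i}f_A/|A|$.

**Inverse likelihood family (Ferrere et al., 2026a).** Put $E_{A^-}=\prod_{i\in A}\{0,\dots,N_i-2\}$ and $\mathcal I=\{(A,z):A\subseteq[d],\ z\in E_{A^-}\}$, so that $|\mathcal I|=|E|$. For $(A,z)\in\mathcal I$, let
$$\phi_A^{(z)}(x)=\frac{\prod_{i\in A}\big(\mathbf 1\{x_i=z_i\}-\mathbf 1\{x_i=N_i-1\}\big)}{p_A(x_A)}.$$
Theorem 3.2 of that paper expands $f$ in this family, with coefficients solving its Gram system, and states that grouping the terms by $A$ gives an ANOVA decomposition.

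The proof uses their Lemma A.3, according to which the family is hierarchically orthogonal. That lemma factors a sum over the support as if the support were a product set. It is correct for $\mathcal X=E$ but false in general. On $\mathcal X=\{(0,0),(0,1),(1,0)\}$, one has $\mathbb E\,\phi_{\{1,2\}}^{(0,0)}=-1$.

**Example.** Selecting a subfamily does not repair this. Take
$$\mathcal X=\{x\in\{0,1,2\}^2:x_1\neq x_2\}.\tag{1}$$
Functions of order at most one span 5 of the 6 dimensions, so any basis extracted from the family contains some $\phi^{(z)}_{\{1,2\}}$. Since $(2,2)$ is missing, each of these has inner product $-1$ with $\mathbf 1\{x_1=2\}$. None lies in $H_{\{1,2\}}$.

## 3. Main Theoretical Contribution

The example shows that the numerators must be adapted to the support. Order the subsets of $[d]$ by size and then lexicographically. That is, $B\prec A$ if $|B|<|A|$, or if $|B|=|A|$ and $\min(A\triangle B)\in B$. Order $\mathcal I$ by the set first, and then lexicographically in $z$. All proofs are in the appendix.

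### 3.1. Closed-Form Representation

**Definition 3.1 (Standard indices).** Let $e_{A,z}=\mathbf 1\{x_A=z\}\in L^2$. An index $(A,z)\in\mathcal I$ is *standard* if $e_{A,z}$ is not in the span of the indicators with earlier indices. Let $\mathcal S$ be the set of standard indices, and $m_A$ the number of them whose set is $A$.

Since $\mathbf 1\{x_i=N_i-1\}=1-\sum_{z\le N_i-2}\mathbf 1\{x_i=z\}$, the indicators indexed by $\mathcal I$ span $L^2$. The standard ones therefore form a basis, and $|\mathcal S|=r$.

**Definition 3.2 (Adapted inverse likelihood basis).** Let $(\lambda_I)_{I\in\mathcal S}$ be the tables on $\mathcal X$ with $\lambda_I[e_J]=\mathbf 1\{I=J\}$ for $I,J\in\mathcal S$. For $(A,z)\in\mathcal S$, let $u_A^{(z)}$ be the $A$-margin of $\lambda_{A,z}$, and put
$$\psi_A^{(z)}(x)=\frac{u_A^{(z)}(x_A)}{p_A(x_A)}.$$

The numerators depend on $\mathcal X$ and not on the probabilities. The formula for the components uses only the integers $m_A$ and the following matrices.

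**Definition 3.3 (Selections).** A *selection* $\mathbf T$ consists of a subset $T_A\subseteq\mathcal X_A$ of size $m_A$ for each $A$. Let $M_{\mathbf T}$ be the $r\times r$ matrix with rows indexed by $\mathcal X$ and columns $\mathbf 1\{x_A=t\}$, for $t\in T_A$ and $A\subseteq[d]$. Let $M_{\mathbf T}^{A,t}(f)$ be the same matrix with column $(A,t)$ replaced by $f$. The weight of $\mathbf T$ is
$$w(\mathbf T)=\prod_{A}\prod_{t\in T_A}\frac1{p_A(t)}.$$

> **Theorem 3.4.** Let $p$ be any distribution on $E$, with support of size $r$.
>
> **(i) Basis.** The $r$ functions $\psi_A^{(z)}$ form a basis of $L^2$, and $\psi_A^{(z)}\in H_A$. Hence every $f$ has a unique expansion $f=\sum_{\mathcal S}c_A^{(z)}\psi_A^{(z)}$, and the functions $f_A=\sum_zc_A^{(z)}\psi_A^{(z)}$ form an ANOVA decomposition.
>
> **(ii) Closed form.** For every $A$ and $t\in\mathcal X_A$,
> $$f_A(t)=\frac{\sum_{\mathbf T:\,t\in T_A}w(\mathbf T)\,\det M_{\mathbf T}\,\det M^{A,t}_{\mathbf T}(f)}{\sum_{\mathbf T}w(\mathbf T)\,(\det M_{\mathbf T})^2}.\tag{2}$$
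>
> **(iii) Least order.** The sets with $m_A>0$ are closed under taking subsets and satisfy $|A|\le\log_2r$. If $f=\sum_A g_A$ is any other expansion with $g_A\in L^2_A$, then $\|f_A\|<\|g_A\|$ at the last set $A$ where the two differ. In particular, no such expansion has a smaller maximal interaction order.
>
> **(iv) Distribution-free bound.** For every $A$, $\ \|f_A\|_\infty\le\min(r,2^d+1)^{r/2}\,\|f\|_\infty$.
>
> **(v) Cost.** The basis is computed in $O(dr^3)$ arithmetic operations, or in $O(r^3+dr^2\log r)$ by a Monte Carlo algorithm. Each $f$ is then decomposed in $O(r^2)$ operations. For rational data, all numbers have polynomial bit length.

Formula (2) is an average. When $M_{\mathbf T}$ is invertible, $f$ is a unique combination of the $r$ rules "$x_A=t$" in $\mathbf T$. Write $f=\sum_Af_A^{\mathbf T}$ for this expansion, which does not involve $p$. By Cramer's rule, (2) says that
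$$f_A=\sum_{\mathbf T}\pi(\mathbf T)f_A^{\mathbf T},\qquad \pi(\mathbf T)\propto w(\mathbf T)(\det M_{\mathbf T})^2,\tag{3}$$
where $\pi$ is a probability distribution. The input probabilities enter only through $\pi$, which is the reason for (iv).

On the support (1), there is a single interaction numerator. It is $u(x)=\pm1$ according as $x_2-x_1\equiv\pm1 \pmod 3$, and
$$f_{\{1,2\}}=\frac{u[f]}{\sum_x1/p(x)}\cdot\frac up.$$

### 3.2. From Sparse Supports to the Full Grid

We first recover the earlier representation, in the form in which it is true on every support.

**Corollary 3.5.** If $\mathcal X=E$, then $\mathcal S=\mathcal I$, $\psi_A^{(z)}=\phi_A^{(z)}$, and the ANOVA decomposition is unique. On any support, $H_A\subseteq\operatorname{span}\{\phi_A^{(z)}:z\in E_{A^-}\}$. Thus at least one solution of the Gram system of Ferrere et al. (2026a) is an ANOVA decomposition.

That paper asks for a full-support modelling strategy that restores uniqueness and keeps the components reliable. Part (iv) shows that vanishing smoothing never makes them diverge.

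**Corollary 3.6.** Let $f$ be defined on $E$, let $p$ be any distribution on $E$, and let $\nu$ have full support. As $\varepsilon\downarrow0$, the components of $f$ under $(1-\varepsilon)p+\varepsilon\nu$ converge on $E$, with error $O(\varepsilon)$. On the support of $p$, their limits form an ANOVA decomposition of $f$ under $p$.

The limit may depend on $\nu$ and on the values of $f$ off the support. We now ask for the best constant in (iv) on the full grid,
$$\kappa(E)=\sup\big\{\|f_A\|_\infty:\ p>0\text{ on }E,\ \|f\|_\infty\le1,\ A\subseteq[d]\big\}.$$
The Springer numbers $s_n=1,1,3,11,57,\dots$ are defined by $\sum_{n\ge0} s_nt^n/n!=1/(\cos t-\sin t)$. The pole at $\pi/4$ gives $s_n\sim\frac{2\sqrt2}{\pi}(4/\pi)^nn!$.

> **Theorem 3.7.**
>
> **(a)** If $d=2$ and $N_1,N_2\ge2$, then $\kappa(E)=2\min(N_1,N_2)$.
>
> **(b)** If $d\ge3$ and all $N_i=2$, then
> $$s_{d-1}\le\kappa(E)\le\frac{4\,(d-1)!}{(\ln2)^{d-1}}.$$
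> The lower bound is approached by a main effect of the parity function, both in sup norm and in $L^2$ norm.
>
> **(c)** If $d\ge3$ is fixed and all $N_i=N$, then $\log\kappa(E)=\Theta(N^{d-1})$ as $N\to\infty$.
>
> **(d)** Fix $d\ge3$. For infinitely many $r$, there are a support of size $r$ and a $\{0,1\}$-valued $f$ with the following property. Under any distribution with that support, every ANOVA decomposition of $f$ has a component of sup norm at least $2^{\,r/6^{d-1}-d+1}$.

By (d), the exponential dependence on $r$ in Theorem 3.4(iv) cannot be avoided by another choice of decomposition.

### 3.3. Linear Formulation

The sums in (2) are too large to evaluate term by term. For computation we use a triangular recursion. Let $\Lambda_A$ be the $m_A\times r$ matrix with rows $\lambda_{A,z}$, and $U_A$ the $m_A\times|\mathcal X_A|$ matrix with rows $u_A^{(z)}$. Let $D_A=\operatorname{diag}(1/p_A)$.

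**Proposition 3.8.** The matrix $G_A=U_AD_AU_A^\top$ is positive definite. Going through the sets in decreasing order, the coefficients and components are given by
$$\mathbf c_A=G_A^{-1}\Lambda_A\Big(f-\sum_{B\succ A}f_B\Big),\qquad f_A=D_AU_A^\top\mathbf c_A.\tag{4}$$

Sets with $m_A=0$ have $f_A=0$ and are skipped, so (4) has at most $r$ steps.

## 4. Computing the Decomposition

The input is the list of the $r$ support points, with their probabilities and the values of $f$. Categories that never occur are discarded, so $N_i\le r$.

**Rank-based construction.** Standard indices are closed under restriction (Lemma A.2). It is therefore enough to extend those already found by one feature, as in Möller & Buchberger (1982), and the grid is never enumerated.

**Algorithm 1.**

1. Start with the $r$ point masses on $\mathcal X$ as tables, all marked *free*. The only candidate of size $0$ is the empty index.
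2. For $k=0,1,\dots$, as long as a free table remains, do the following.
   - Scan the candidates $I$ of size $k$ in increasing order. Reject $I$ if every free table vanishes on $e_I$.
   - Otherwise accept $I$. Choose a free $\mu$ with $\mu[e_I]\ne0$ and replace it by $\lambda_I=\mu/\mu[e_I]$, which is no longer free. Replace every other table $\tau$ by $\tau-\tau[e_I]\lambda_I$.
   - After the scan, take as candidates of size $k+1$ the indices in $\mathcal I$ that extend an accepted index by one feature and have a nonzero indicator.
3. Return the accepted indices and their tables.

**Computational complexity.** The factor $|E|$ in the cost $O(|E|r^2)$ of the earlier greedy algorithm is replaced by $dr$, and no truncation of the rank is needed. The Monte Carlo version tests each candidate against one random combination of the free tables.

**Identifiability and feature order.** By Theorem 3.4(iii), our decomposition does not depend on the labels of the categories. When the ANOVA decomposition is not unique, it can depend on the order of the features. If $X_1=X_2$, for example, it credits $X_1$.

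Ferrere et al. (2026a) ask which criterion should select among the valid decompositions. A natural symmetric candidate is least energy:
$$\mathcal E(f)=\min\Big\{\sum_A\|g_A\|^2:\ f=\sum_Ag_A,\ g_A\in H_A\Big\}.$$
We determine its cost under the exponential time hypothesis (Impagliazzo & Paturi, 2001), which implies that 3-SAT on $m$ variables cannot be decided in time $2^{o(m)}$.

**Theorem 4.1.** Let $n$ be the bit length of a rational input. The decomposition of least energy is unique and can be computed in time $n^{O(\log n)}$. Under the exponential time hypothesis, no algorithm running in time $n^{o(\log n)}$ returns, on every input, a number between $\mathcal E(f)$ and $2^r\mathcal E(f)$.

## 5. Discussion

**Conclusion.** Every categorical distribution has an explicit hierarchically orthogonal basis. The corresponding decomposition and its Shapley values are computable exactly in polynomial time. The components stay bounded however rare some configurations become, although the bound can be large.

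**Limitations & Future Work.** The results are theoretical. We report no experiments and do not analyse rounding errors. The two bounds in Theorem 3.7(b) differ by a factor of order $1.14^d$ at most, and we do not know the exact exponential rate. The hard instances in Theorem 4.1 contain one exponentially small probability, so the case of uniform weights remains open. It is also open whether some rule that is symmetric in the features can be evaluated exactly in polynomial time.

## References

Ben-Tal, A. and Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 1990.

Bénard, C. Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. *NeurIPS*, 2025.

Black, M., Maxwell, W., and Nayyeri, A. An incremental span-program-based algorithm and the fine print of quantum topological data analysis. arXiv:2307.07073, 2023.

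Chastaing, G., Gamboa, F., and Prieur, C. Generalized Hoeffding–Sobol decomposition for dependent variables: application to sensitivity analysis. *Electron. J. Stat.*, 6, 2012.

Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M., and Muré, J. Fourier analysis on the Boolean hypercube via Hoeffding functional decomposition. arXiv:2510.07088, 2025.

Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M., and Muré, J. Exact functional ANOVA decomposition for categorical inputs models. *ICML*, 2026a. arXiv:2603.02673.

Ferrere, B., Bousquet, N., Gamboa, F., and Loubes, J.-M. A structural characterization of generalized functional ANOVA. arXiv:2605.18422, 2026b.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

Hooker, G. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.*, 16, 2007.

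Il Idrissi, M., Bousquet, N., Gamboa, F., Iooss, B., and Loubes, J.-M. Hoeffding decomposition of functions of random dependent variables. *J. Multivariate Anal.*, 105444, 2025.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62, 2001.

Jacobi, C. G. J. De formatione et proprietatibus determinantium. *J. Reine Angew. Math.*, 22, 1841.

Lengerich, B., Tan, S., Chang, C.-H., Hooker, G., and Caruana, R. Purifying interaction effects with the functional ANOVA. *AISTATS*, 2020.

Möller, H. M. and Buchberger, B. The construction of multivariate polynomials with preassigned zeros. *EUROCAM*, 1982.

Newman, A. Small simplicial complexes with prescribed torsion in homology. *Discrete Comput. Geom.*, 62, 2019.

Pistone, G. and Wynn, H. P. Generalised confounding with Gröbner bases. *Biometrika*, 83, 1996.

Schoenberg, I. J. On the zeros of successive derivatives of integral functions. *Trans. Amer. Math. Soc.*, 40, 1936.

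Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

Stone, C. J. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.*, 22, 1994.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.4 and Proposition 3.8

We use four lemmas. The first describes $H_A$ and the second describes the standard indices. The third produces a decomposition from any right inverses of the matrices $U_A$. The fourth writes the right inverse that we need as an average.

Call a table on $E_A$ *balanced* if it sums to zero along every axis-parallel line. The first claim below is Hooker's integral condition.

**Lemma A.1.** A function $g\in L^2_A$ lies in $H_A$ if and only if $p_Ag$, extended by zero to $E_A$, is balanced. Moreover, $H_A=\{0\}$ when $2^{|A|}>r$.

*Proof.* The sums of $p_Ag$ along lines in direction $i$ are the inner products of $g$ with the indicators of the values of $x_{A\setminus\{i\}}$. This proves the first claim.

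The slices of a nonzero balanced table along one coordinate are balanced and sum to zero, so at least two of them are nonzero. By induction, such a table has at least $2^{|A|}$ nonzero entries. But $p_Ag$ has at most $r$. ∎

**Lemma A.2.** If $(A,z)\in\mathcal S$ and $B\subseteq A$, then $(B,z_B)\in\mathcal S$.

*Proof.* It suffices to show that extending a nonstandard index $(A,z)$ by a feature $i\notin A$ and a value $t\le N_i-2$ gives a nonstandard index. Write $e_{A,z}$ as a combination of earlier indicators $e_{B,y}$, and multiply by $\mathbf 1\{x_i=t\}$.

If $i\in B$, the term becomes $0$ or stays $e_{B,y}$, and $|B|<|A\cup\{i\}|$. If $i\notin B$, it becomes $e_{B\cup\{i\},(y,t)}$. Inserting the same feature and value in two indices preserves their order. In both cases the term precedes $(A\cup\{i\},(z,t))$. ∎

Put $W_A=\sum_{B\preceq A}L^2_B$ and $W_A^-=\sum_{B\prec A}L^2_B$. Each $L^2_B$ is spanned by the $e_{C,y}$ with $(C,y)\in\mathcal I$ and $C\subseteq B$, and these satisfy $C\preceq B$. So the standard indicators with sets $B\preceq A$ form a basis of $W_A$, and those with $B\prec A$ form a basis of $W_A^-$. The vector $\Lambda_Ag$ lists the coordinates of $g$ on the standard indicators with set $A$. Therefore
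$$W_A\cap\ker\Lambda_A=W_A^-,\qquad\text{and}\qquad\Lambda_Ag=U_Ag\ \text{ for }g\in L^2_A.\tag{5}$$
The columns of $U_A$ at the standard values $z$ form an identity matrix, so $U_A$ has full row rank. An empty matrix has determinant $1$ by convention.

**Lemma A.3.** For each $A$, let $R_A:\mathbb R^{m_A}\to L^2_A$ be linear with $U_AR_A=I$. Then $L^2=\bigoplus_A\operatorname{range}R_A$, and the components $g_A$ of $f$ in this sum satisfy
$$g_A=R_A\Lambda_A\Big(f-\sum_{B\succ A}g_B\Big).\tag{6}$$

*Proof.* Define $g_A$ by (6) in decreasing order, and let $h_A=f-\sum_{B\succ A}g_B$. Initially $h_{[d]}=f\in W_{[d]}$. If $h_A\in W_A$, then (5) gives $\Lambda_A(h_A-g_A)=0$, and so $h_A-g_A\in W_A^-$. This is the same assertion for the predecessor of $A$. The last residual lies in $W_\emptyset^-=\{0\}$, so $f=\sum_A g_A$. The sum is direct because $\sum_Am_A=r$. ∎

**Lemma A.4 (Jacobi).** Let $U$ be a matrix with $m$ independent rows, and let $D=\operatorname{diag}(\omega_t)$ with all $\omega_t>0$. For a set $T$ of $m$ columns, let $U_T$ be the corresponding submatrix and $\omega_T=\prod_{t\in T}\omega_t$. If $U_T$ is invertible, let $R_T$ be the right inverse of $U$ obtained by padding $U_T^{-1}$ with zero rows. Then
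$$DU^\top(UDU^\top)^{-1}=\frac{\sum_T\omega_T(\det U_T)^2R_T}{\sum_T\omega_T(\det U_T)^2},$$
where the sums run over the $T$ with $U_T$ invertible.

*Proof.* Let $G=UDU^\top$. By the Cauchy–Binet formula, for every $V$ of the same shape as $U$,
$$\det(VDU^\top)=\sum_T\omega_T\det V_T\det U_T.$$
Taking $V=U$ shows that the denominator is $\det G$. Differentiating at $V=U$ in a direction $Y$ gives
$$\det G\cdot\operatorname{tr}(YDU^\top G^{-1})=\sum_T\omega_T(\det U_T)^2\operatorname{tr}(YR_T).$$
Since $Y$ is arbitrary, the identity follows. ∎

**Part (i) and Proposition 3.8.** For $g\in L^2_A$,
$$\langle\psi_A^{(z)},g\rangle=u_A^{(z)}[g]=\lambda_{A,z}[g].$$
By (5), it follows that
$$\psi_A^{(z)}\perp L^2_A\cap W_A^-.\tag{7}$$
This intersection contains $L^2_B$ for every $B\subsetneq A$, so $\psi_A^{(z)}\in H_A$.

The matrix $G_A$ is positive definite because $U_A$ has full row rank. Apply Lemma A.3 with $R_A=D_AU_A^\top G_A^{-1}$. The range of $R_A$ has as a basis the columns of $D_AU_A^\top$, which are the $\psi_A^{(z)}$. This proves (i), and (6) becomes (4).

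**Part (ii).** Let $\Lambda$ be the invertible $r\times r$ matrix obtained by stacking the $\Lambda_A$. By (5), the matrix $\Lambda M_{\mathbf T}$ is block triangular with diagonal blocks $(U_A)_{T_A}$. Hence
$$\pi(\mathbf T)\propto\prod_A\frac{(\det(U_A)_{T_A})^2}{\prod_{t\in T_A}p_A(t)}.$$
In particular, the denominator of (2) is positive, and the sets $T_A$ are independent under $\pi$.

Let $R_{A,T_A}$ be the right inverse of $U_A$ associated with $T_A$ in Lemma A.4. That lemma gives $\mathbb E_\pi R_{A,T_A}=R_A$. The range of $R_{A,T_A}$ is spanned by the indicators $\mathbf 1\{x_A=t\}$ with $t\in T_A$, so Lemma A.3 gives
$$f_A^{\mathbf T}=R_{A,T_A}\Lambda_A\Big(f-\sum_{B\succ A}f_B^{\mathbf T}\Big).$$
The bracket depends only on the $T_B$ with $B\succ A$, so it is independent of $T_A$. Taking expectations, the functions $\mathbb E_\pi f_A^{\mathbf T}$ satisfy the recursion that determines the $f_A$. This proves (3), and hence (2).

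**Part (iii).** By Lemma A.2, a standard index with set $A$ has $2^{|A|}$ standard restrictions. This gives the closure property and $2^{|A|}\le r$.

Let $A$ be the last set with $g_A\ne f_A$. Then
$$g_A-f_A=\sum_{B\prec A}(f_B-g_B)\in L^2_A\cap W_A^-.$$
By (7), $\|g_A\|^2=\|f_A\|^2+\|g_A-f_A\|^2>\|f_A\|^2$. In particular $g_A\neq0$. If $f_C\ne0$ for some $C$, then either $g_C=f_C\neq0$, or $C\preceq A$ and $|C|\le|A|$. So the maximal order of $(g_A)$ is at least that of $(f_A)$.

**Part (iv).** Assume $\|f\|_\infty\le1$. An invertible $M_{\mathbf T}$ has integer entries, so $|\det M_{\mathbf T}|\ge1$. By Cramer's rule,
$$|f_A^{\mathbf T}(t)|\le|\det M_{\mathbf T}^{A,t}(f)|\quad\text{for }t\in T_A,\tag{8}$$
and $f_A^{\mathbf T}$ vanishes elsewhere. A row of $M_{\mathbf T}$ contains at most one $1$ for each subset of $[d]$. So each row of $M_{\mathbf T}^{A,t}(f)$ has squared length at most $\min(r,2^d+1)$. Hadamard's inequality and (3) give the bound.

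**Part (v).** Algorithm 1 maintains the following invariant. The tables are dual to a basis of $L^2$ made of the accepted indicators and some point indicators, and the free tables correspond to the point indicators. An acceptance exchanges one point indicator for $e_I$, and the stated update gives the new dual basis.

A candidate is therefore rejected exactly when its indicator is in the span of those already accepted. By Lemma A.2 and induction along the order, every standard index becomes a candidate, and the accepted indices are exactly the standard ones. The output is thus $\mathcal S$ with the tables of Definition 3.2.

For a given accepted index and a given new feature, the candidate indicators have disjoint supports, which are listed in time $O(r)$. The supports of all candidates therefore have total size $O(dr^2)$. Their indices have length $O(\log r)$, so radix sorting and removing duplicates costs $O(dr^2\log r)$. Testing them against at most $r$ free tables costs $O(dr^3)$. The $r$ acceptances cost $O(r^2)$ each.

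In the Monte Carlo version, form a combination of the free tables with independent coefficients uniform in $\{1,\dots,\lceil r/\delta\rceil\}$. Test candidates against this table alone, and redraw it after each acceptance. The tests cost $O(dr^2)$ in total and the draws cost $O(r^3)$. If no error has occurred so far, nonstandard candidates are rejected. The next standard one is missed only if a fixed nonzero linear form in the coefficients vanishes, which has probability at most $\delta/r$. The total error probability is at most $\delta$.

Forming all the $U_A$ and $G_A^{-1}$ costs $O(r^3)$, since $\sum_A m_A=r$. The step of (4) at $A$ then costs $O(m_Ar)$, for a total of $O(r^2)$.

Finally, by the invariant, the tables are always the rows of the inverse of a $0/1$ matrix, so their entries have $O(r\log r)$ bits. The matrices $G_A$ have rational entries of polynomial length, and so do their inverses. The coefficients $c_A^{(z)}$ solve a nonsingular $r\times r$ system with entries of polynomial length. Hence they, and the residuals in (4), have polynomial length. ∎

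### A.2. Proof of Corollary 3.5

If $\mathcal X=E$, then $|\mathcal I|=r$, so every index is standard. In one variable, the basis consisting of $1$ and the $\mathbf 1\{x_i=z\}$ has dual tables $\delta_{N_i-1}$ and $\delta_z-\delta_{N_i-1}$. Taking tensor products,
$$\lambda_{A,z}=\bigotimes_{i\in A}(\delta_{z_i}-\delta_{N_i-1})\otimes\bigotimes_{i\notin A}\delta_{N_i-1}.$$
Its $A$-margin is the numerator of $\phi_A^{(z)}$.

Now let the support be arbitrary. A balanced table on $E_A$ is determined by its values on $E_{A^-}$, by induction on the number of coordinates in their last category. The numerator of $\phi_A^{(z)}$, viewed on all of $E_A$, is balanced and restricts to $\delta_z$ on $E_{A^-}$. By Lemma A.1, each $g\in H_A$ therefore equals $\sum_z(p_Ag)(z)\,\phi_A^{(z)}$.

On the full grid, this shows that the $\psi_A^{(z)}$ span $H_A$, so uniqueness follows from Theorem 3.4(i). On any support, it rewrites our decomposition as an expansion of $f$ in the $\phi_A^{(z)}$, and the coefficients of any such expansion solve the Gram system. ∎

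### A.3. Proof of Corollary 3.6

For $0<\varepsilon\le1$ the support is $E$. By (2), each value of each component is a rational function of $\varepsilon$. By Theorem 3.4(iv) it is bounded on $(0,1]$, so it has no pole at $0$. It therefore converges with error $O(\varepsilon)$. The identity $f=\sum_A f_A$ and the orthogonality relations are finite sums, and they pass to the limit. ∎

### A.4. Proof of Theorem 3.7

**Part (a).** Let $N=\min(N_1,N_2)$ and $\|f\|_\infty\le1$. Regard the cells of $E$ as the edges of a complete bipartite graph.

Fix $\mathbf T$ with $\pi(\mathbf T)>0$. The edges outside $T_{\{1,2\}}$ form a connected spanning subgraph. Indeed, if $K$ were the vertex set of a proper component, then $\mathbf 1\{x_1\in K\}-\mathbf 1\{x_2\in K\}$ would be a nonzero additive function supported in $T_{\{1,2\}}$. It would be annihilated by $U_{\{1,2\}}$, although the columns of this matrix indexed by $T_{\{1,2\}}$ are independent.

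The function $f-f^{\mathbf T}_{\{1,2\}}$ has the form $a(x_1)+b(x_2)$ and agrees with $f$ on this subgraph. A simple path has at most $2N$ edges, and at most $2N-1$ if it joins opposite sides. Taking alternating sums along paths shows that $|a+b|\le2N-1$, and that $a$ and $b$ have oscillation at most $2N$. These bounds survive the averaging in (3). Hence $\|f_{\{1,2\}}\|_\infty\le2N$. The main effects are centered and have oscillation at most $2N$, so they obey the same bound. Finally, $|f_\emptyset|=|\mathbb Ef|\le1$.

For the lower bound, let $u$ equal $1$ at $(j,j)$ and $-1$ at $(j,j+1\bmod N)$ for $0\le j<N$, and $0$ elsewhere. It is a balanced table supported on a cycle of length $2N$. Take $f=u$. Since $u$ annihilates additive functions, $u[f_{\{1,2\}}]=u[f]=2N$ under every distribution with full support.

Let $p$ be uniform on the cycle with the edge $(0,0)$ removed. A path supports no nonzero balanced table, as one sees by removing leaves, so $H_{\{1,2\}}=\{0\}$ under $p$. Under the smoothing of Corollary 3.6, $f_{\{1,2\}}$ therefore tends to $0$ on the path. Thus $f_{\{1,2\}}(0,0)\to2N$.

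**Part (b), upper bound.** Relabel the categories as $\pm1$. Write $\chi_A=\prod_{i\in A}x_i$ and $f=\sum_B\hat f(B)\chi_B$, so that $|\hat f(B)|\le\|f\|_\infty\le1$. Let $q_A$ be the probability distribution on $\{\pm1\}^A$ proportional to $1/p_A$. By Corollary 3.5, $f_A=a_A\theta_A$ for a scalar $a_A$, where
$$\theta_A=2^{|A|}\chi_Aq_A=\sum_yq_A(y)\prod_{i\in A}(x_i+y_i)=\sum_{B\subseteq A}q_A[\chi_{A\setminus B}]\,\chi_B.$$
Comparing coefficients of $\chi_B$ gives the triangular system
$$\hat f(B)=a_B+\sum_{A\supsetneq B}q_A[\chi_{A\setminus B}]\,a_A.\tag{9}$$

Let $\rho=\ln2$. We have $|a_{[d]}|\le1$. By induction on $n=d-|B|\ge1$, we get $|a_B|\le2\,n!/\rho^n$, because
$$|a_B|\le2+\sum_{j=1}^{n-1}\binom nj\frac{2(n-j)!}{\rho^{n-j}}=\frac{2\,n!}{\rho^n}\sum_{j=1}^n\frac{\rho^j}{j!}\le\frac{2\,n!}{\rho^n}.$$
Since $\|\theta_B\|_\infty\le2^{d-n}$, it follows that $\|f_B\|_\infty\le2^{d+1}n!/(2\rho)^n$. For $d\ge3$, the maximum of this bound over $0\le n\le d-1$ is attained at $n=d-1$, and equals the stated upper bound. The remaining component satisfies $|f_\emptyset|\le1$.

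**Part (b), lower bound.** We choose $p$ so that (9) becomes the recurrence of Abel–Gontcharoff interpolation at alternating nodes, where the constant $\pi/4$ is classical (Schoenberg, 1936).

Let $n=d-1$ and $f=\chi_{[d]}$. Let $K(x)$ count the indices $i\ge2$ with $x_i=x_1$. Put $\sigma_k=(-1)^{n-k}$ and
$$p(x)\propto\varepsilon^{\,2K(x)+\mathbf 1\{K(x)\ge1,\ x_1=\sigma_{K(x)}\}}.$$
Let $A$ consist of feature $1$ and $k\ge1$ others. Consider a pattern $y$ on $A$ in which exactly $j$ of the other coordinates equal $y_1$. As $\varepsilon\to0$, its dominant completion sets all remaining coordinates to $-y_1$. So $p_A(y)$ has order $\varepsilon^{2j+\mathbf 1\{j\ge1,\ y_1=\sigma_j\}}$. The exponent is largest only for the constant pattern $y\equiv\sigma_k$. Thus $q_A$ converges to the point mass at that pattern, and
$$q_A[\chi_{A\setminus B}]\to\sigma_k^{|A\setminus B|}.$$

Apply (9) to the sets containing $1$, in decreasing order of size. If $B\ni1$ omits $m$ features, then $a_B\to\beta_m$, where
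$$\sum_{j=0}^m\binom mj(-1)^{j(m-j)}\beta_j=\mathbf 1\{m=0\}.$$
Use this recurrence to define $\beta_m$ for all $m\ge0$. Let $P$ and $Q$ be the even and odd parts of the formal series $\sum_m\beta_mt^m/m!$. The recurrence reads $Pe^t+Qe^{-t}=1$. Replacing $t$ by $-t$ gives $Pe^{-t}-Qe^t=1$. Hence
$$P=\frac{\cosh t}{\cosh2t},\qquad Q=-\frac{\sinh t}{\cosh2t}.$$
Replacing $t$ by $it$ and using $(\cos t+\sin t)/\cos2t=1/(\cos t-\sin t)$ shows that $|\beta_m|=s_m$.

Finally, $p$ concentrates equally on the two points with $K=0$. So $X_1$ becomes uniform, $\theta_{\{1\}}\to x_1$, and $f_{\{1\}}\to\beta_nx_1$. Both norms of $f_{\{1\}}$ tend to $s_{d-1}$.

**Part (c), upper bound.** On the full grid, the $(N-1)^d$ columns of $M_{\mathbf T}$ with set $[d]$ are distinct unit vectors. At most one of them is replaced in (8). Expanding along the others leaves a determinant of size at most
$$N^d-(N-1)^d+1\le dN^{d-1}+1.$$
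Hadamard's inequality and (3) give $\kappa(E)\le(2^d+1)^{(dN^{d-1}+1)/2}$.

**Part (d) and the lower bound in (c).** We chain gadgets that each at least double a value, and then pack them into few categories by a colouring. Doubling chains are used for simplicial complexes by Newman (2019) and Black et al. (2023), and the idea of packing by a colouring is Newman's. The gadget below is designed for product grids.

*Bricks.* Let $k=d-1\ge2$ and $\ell\ge1$. Call the points of $\{0,\dots,3\ell-1\}^k$ *sites*. A *brick* is a set of sites $R=\prod_i\{a_i,\dots,b_i-1\}$ with $a_i<b_i$. Its *corners* are the points of $\prod_i\{a_i,b_i\}$, and its corner table is $\gamma_R=\bigotimes_i(\delta_{a_i}-\delta_{b_i})$. The tables $\gamma_{\{z\}}$ are linearly independent, and telescoping gives $\gamma_R=\sum_{z\in R}\gamma_{\{z\}}$.

Partition the sites into $L=\ell^k$ cubes of side $3$, listed along a snake path so that consecutive cubes share a face. Each cube has a *center* and $2k$ *arms*, which are the sites adjacent to the center. The arm facing the previous cube is the *entry*, and the arm facing the next cube is the *exit*. At the two ends of the path, choose the missing arm arbitrarily, keeping entry and exit distinct.

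List the sites cube by cube, in the following order, and attach a brick $R_z$ to each site $z$.

1. The entry gets the domino that it forms with the previous exit. The very first entry $z_0$ gets $\{z_0\}$.
2. The center gets the domino that it forms with the entry.
3. Each of the $2k-2$ arms other than the entry and exit gets the domino that it forms with the center.
4. Each site that is neither the center nor an arm gets its singleton.
5. The exit gets the whole cube.

Each $R_z$ consists of $z$ and earlier sites, so the tables $\gamma_{R_z}$ are linearly independent. Suppose that a function $h$ on the sites satisfies
$$\sum_{y\in R_z}h(y)=\mathbf 1\{z=z_0\}\quad\text{for all }z.\tag{10}$$
If $h=v$ at an entry, then $h=-v$ at the center, $h=v$ on the arms of step 3, and $h=0$ on the sites of step 4. So $h=-(2k-2)v$ at the exit, and $h=(2k-2)v$ at the next entry. At the last exit, $|h|=(2k-2)^L\ge2^L$.

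*The support.* Say that two distinct sites $z,z'$ *conflict* if a corner of $R_z$ and a corner of $R_{z'}$ differ in at most one coordinate. The corners of $R_z$ are within distance $3$ of $z$ in each coordinate. A conflict thus forces $|z_i-z_i'|\le6$ for all but one $i$, so each site has fewer than $3\ell k\,13^{k-1}$ conflicts. For any
$$N\ge3\ell k\,13^{k-1},\tag{11}$$
a greedy colouring assigns colours $t(z)\in\{0,\dots,N-1\}$ that differ on conflicting sites. Define
$$\mathcal X=\{(y,t(z)):\ z\text{ a site},\ y\text{ a corner of }R_z\}\subseteq\{0,\dots,N-1\}^d.$$
The listed points are distinct, so $r=6^kL$.

We claim that $H_{[d]}=\{0\}$. Let $u$ be a balanced table supported on $\mathcal X$. A line in a direction $i\le k$ that meets $\mathcal X$ contains exactly two of its points, and they are corners of the same brick. Hence $u=\sum_z\alpha_z\,\gamma_{R_z}\otimes\delta_{t(z)}$ for some scalars $\alpha_z$. Summing out the last coordinate gives $\sum_z\alpha_z\gamma_{R_z}=0$, so $u=0$. The claim follows from Lemma A.1.

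*The function.* Let $f$ be the indicator of the point $(z_0,t(z_0))$. Take any ANOVA decomposition of $f$, and extend $f_{[k]}$ by zero outside $\mathcal X_{[k]}$. The table $\gamma_{R_z}\otimes\delta_{t(z)}$ is supported on $\mathcal X$ and annihilates $L^2_A$ unless $A\supseteq[k]$. Since $f_{[d]}=0$, applying it to $f$ gives
$$\gamma_{R_z}[f_{[k]}]=\mathbf 1\{z=z_0\}.$$
So $h(z)=\gamma_{\{z\}}[f_{[k]}]$ satisfies (10). Each $h(z)$ is a signed sum of $2^k$ values of $f_{[k]}$, and therefore $\|f_{[k]}\|_\infty\ge2^{L-k}$. This proves (d).

For (c), let $N$ be large and take the largest $\ell$ satisfying (11). Extend $f$ by zero to $E$. Corollary 3.6 provides an ANOVA decomposition on $\mathcal X$ whose components are bounded by $\kappa(E)$. Hence $\kappa(E)\ge2^{\ell^k-k}$, and $\ell^k$ is of order $N^{d-1}$. ∎

### A.5. Proof of Theorem 4.1

**Upper bound.** Let $P_A$ be the orthogonal projection onto $H_A$. By Theorem 3.4(i), the spaces $H_A$ span $L^2$, so $P=\sum_AP_A$ is positive definite. Put $h=P^{-1}f$ and $g_A=P_Ah$. This is an ANOVA decomposition. For any other one $(g'_A)$,
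$$\sum_A\langle g_A,g_A'-g_A\rangle=\Big\langle h,\sum_A(g_A'-g_A)\Big\rangle=0.$$
So $(g_A)$ is the unique minimizer. By Lemma A.1, only sets of size at most $\log_2r$ contribute. There are at most $(d+1)^{\log_2r}$ of them, and each $P_A$ is computed in polynomial time.

**Lower bound.** We use the standard device of splitting the variables of a formula into blocks and listing the assignments of each block. Take a 3-SAT formula with distinct nonempty clauses. Pad it to $k^2$ variables, divided into $k$ blocks of size $k$, with $k$ large. Create a binary feature $(j,\alpha)$ for each block $j$ and each assignment $\alpha$ of that block, so that $d=k2^k$. The support consists of two kinds of points.

- For each $y\in\{0,1\}^k$, a *cube point* with $x_{(j,\alpha)}=y_j$ for all $j$ and $\alpha$.
- For each clause, a point with $x_{(j,\alpha)}=1$ exactly when $\alpha$ makes a literal of the clause true. This point is nonzero.

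There are $O(k^6)$ clauses, so $2^k\le r<2^{k+1}$. Give the zero point probability $\eta=4^{-r}$ and share the rest equally. Every other point then has probability at least $1/r$. Let $f$ be the indicator of the zero point. The instance has length $n=2^{O(k)}$ and is built in time $2^{O(k)}$.

Call $A$ a *transversal* if it contains exactly one feature from each block. The $2^{k^2}$ transversals correspond to the assignments of the formula, and each has $\mathcal X_A=\{0,1\}^k$. A clause point has $x_A=0$ exactly when that assignment violates the clause. Write $\chi(y)=(-1)^{y_1+\dots+y_k}$.

*Suppose that the formula is unsatisfiable.* Then $p_A\ge1/r$ on $\{0,1\}^k$ for every transversal $A$. Let $\lambda$ be the table equal to $\chi(y)$ at the cube point $y$ and to $0$ elsewhere. It satisfies $\lambda[f]=1$, and it annihilates $L^2_B$ whenever $B$ misses a block. By Lemma A.1, $H_B=\{0\}$ when $|B|>k$. So for any ANOVA decomposition $(g_A)$, the Cauchy–Schwarz inequality gives
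$$1=\sum_{A\text{ transversal}}\ \sum_{y}\chi(y)g_A(y)\le\Big(2^{k^2+k}\,r\sum_A\|g_A\|^2\Big)^{1/2}.$$
Therefore $\mathcal E(f)\ge2^{-(k+1)^2}$.

*Suppose that the formula is satisfiable*, and let $A$ be the transversal of a satisfying assignment. Then $f=\mathbf 1\{x_A=0\}$ and $p_A(0)=\eta$. Decompose $f$ as a function of $\mathbf X_A$ on the full cube $\{0,1\}^k$, and set all other components to zero. This is an ANOVA decomposition $(g_B)$ on $\mathcal X$.

Its top component is proportional to $\chi/p_A$ and satisfies $\sum_y\chi(y)g_A(y)=1$. Thus $g_A=\chi/(Zp_A)$, where
$$Z=\sum_y\frac1{p_A(y)}\in\big[\eta^{-1},\ \eta^{-1}+r^2\big].$$
It follows that $\|g_A\|^2=1/Z\le\eta$ and $\|f-g_A\|_\infty\le\eta r^2$. The other components are those of $f-g_A$. By Theorem 3.7(b), each has sup norm at most $2^{O(k\log k)}\eta r^2$. For large $k$,
$$\mathcal E(f)\le\eta+2^{O(k\log k)}\eta^2\le2\eta.$$

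In the satisfiable case, we get $2^r\mathcal E(f)\le2^{1-r}<2^{-(k+1)^2}$ for large $k$. An approximation within a factor $2^r$ therefore distinguishes the two cases. If it ran in time $n^{o(\log n)}$, it would decide 3-SAT on $k^2$ variables in time $2^{o(k^2)}$, contradicting the exponential time hypothesis. ∎
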